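# ITERATIVE APPROXIMATION OF ZEROES OF ACCRETIVE OPERATORS UNDER A STAR-SHAPED RANGE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Halpern type proximal scheme for an accretive operator with a zero in a reflexive Banach space with a uniformly Gâteaux differentiable norm. Under the usual conditions on the weights, and for proximal parameters bounded away from zero, every well defined run is shown to converge strongly when the range condition holds only on short segments from the closure of the domain toward the anchor. No convex invariant set, retraction or fixed point property is assumed. Reflexivity may be replaced by relative weak compactness of the bounded subsets of the domain.

2020 Mathematics Subject Classification: 47H06, 47H09, 47J25.

Key words and phrases: accretive operator, range condition, star-shaped set, uniformly Gâteaux differentiable norm, strong convergence.

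## 1. Introduction

Let $A$ be an accretive operator in a real Banach space $E$, with resolvents $J_r=(I+rA)^{-1}$. Combining the proximal point method [16] with the iteration of Halpern [8] leads to the scheme

$$x_{n+1}=\alpha_nu+\beta_nJ_{r_n}x_n+\gamma_ne_n,\qquad n\ge0.\tag{1.1}$$

Here $u\in E$ is the anchor, and the sequences $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}\subset[0,1]$, $\{r_n\}\subset(0,\infty)$ and $\{e_n\}\subset E$ are subject to these conditions:

(i) $\alpha_n+\beta_n+\gamma_n=1$,

(ii) $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\sum_n\gamma_n<\infty$,

(iii) $\inf_nr_n>0$,

(iv) $\sup_n\|e_n\|<\infty$.

In Hilbert spaces, schemes of this kind go back to Kamimura and Takahashi [11] and Xu [21]. Cho, Zhou and Kim [4, Theorem 3.1] proved that (1.1) converges strongly to a zero of $A$ if a zero exists, $r_n\to\infty$, and $E$ is reflexive with a uniformly Gâteaux differentiable norm and the fixed point property for nonexpansive mappings. They work with a closed convex nonexpansive retract $C$ of $E$ which contains $u$, $x_0$ and the (retracted) errors $e_n$, and satisfies

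$$\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA).\tag{1.2}$$

Condition (1.2) and $\alpha_n\to0$ are not repeated in their statement, but their proof uses both. It rests on the theorem of Reich [14] and Takahashi and Ueda [19] that $J_tu$ converges as $t\to\infty$. Later, Aoyama and Toyoda [2] replaced $r_n\to\infty$ by (iii) for the exact scheme, assuming in addition that $E$ is uniformly convex. According to the recent preprint [13], every reflexive space has the fixed point property, so that this hypothesis of [4] is redundant.

All these convergence theorems keep the convex set in (1.2), because their proofs apply a fixed point theorem to a convex set of asymptotic centers. The exact scheme, however, only forms segments ending at $u$. For nonexpansive self-mappings of closed bounded star-shaped sets, Schu [17] proved the strong convergence of a Halpern iteration in reflexive spaces with a weakly sequentially continuous duality mapping. That class excludes $L^p[0,1]$ for $p\ne2$.

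In this paper, we replace (1.2) by the following condition:

**(R)** there exist $r>0$ and $\varepsilon\in(0,1]$ such that
$$(1-\lambda)y+\lambda u\in R(I+rA)\qquad\text{for all }y\in\overline{D(A)},\ 0\le\lambda\le\varepsilon .$$

It involves one value of $r$ and no convex set. It ensures that the scheme with $x_0\in\overline{D(A)}$, $\gamma_n=0$, $r_n=r$ and $\alpha_n\le\varepsilon$ is defined.

Suppose that the norm is uniformly Gâteaux differentiable, $A^{-1}0\ne\emptyset$, and bounded subsets of $D(A)$ are relatively weakly compact, as they are when $E$ is reflexive. We show that, under (R) and (i)–(iv), every well defined sequence (1.1) converges strongly to a zero of $A$ (Theorem 3.2). This contains the theorems of [4] and [2] quoted above. As far as we know, the removal of convexity is new even in uniformly smooth spaces. We also obtain the convergence of the methods of Browder [3] and Halpern on closed star-shaped subsets of reflexive spaces with a uniformly Gâteaux differentiable norm (Corollary 3.4). Unlike [17], we assume there that a fixed point exists.

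Our proof does not use [13]. It constructs new zeroes from a given one by short moves toward $u$, and compares two interlaced chains of such moves. The inequality which converts this comparison into norm convergence (Lemma 2.4) is the one behind Kalton's theorem on interlacing graphs [10]. The adaptive choice and comparison of step sizes is in the spirit of the difference approximation of evolution equations [12].

In Section 4, we show that (R) cannot be reduced to the convex case by extending the operator. We also show that none of (R), the weak compactness and the existence of a zero can be omitted.

## 2. Preliminaries

We write $\langle x,f\rangle$ for the value of $f\in E^*$ at $x\in E$, and $J$ for the normalized duality mapping. The norm is *uniformly Gâteaux differentiable* if, for each $y\in E$, the quotient $(\|x+ty\|-\|x\|)/t$ converges as $t\to0$ uniformly for $\|x\|=1$. Then $J$ is single valued and odd, and for each $y$ the function $x\mapsto\langle y,Jx\rangle$ is uniformly continuous on bounded sets. Moreover,

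$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle,\qquad x,y\in E.\tag{2.1}$$

An operator $A\subset E\times E$ is *accretive* if
$$\|y-y'\|\le\|y-y'+r(b-b')\|$$
for all $(y,b),(y',b')\in A$ and $r>0$. In a smooth space this is equivalent to $\langle b-b',J(y-y')\rangle\ge0$. The resolvent $J_r:R(I+rA)\to D(A)$ is single valued and nonexpansive, and its fixed points are the zeroes of $A$. Since $y=J_r(y+rb)$ for $(y,b)\in A$, we have

$$\|J_ry-y\|\le r\|b\|\qquad\text{if }(y,b)\in A\text{ and }y\in R(I+rA).\tag{2.2}$$

The set of fixed points of a mapping $T$ is $F(T)$. A set $C$ is *star-shaped about* $u$ if it contains the segment $[u,y]$ for every $y\in C$.

The first two lemmas are known.

**LEMMA 2.1.** ([21]) *Let $a_n,c_n\ge0$, $t_n\in[0,1]$ and $\sigma_n\in\mathbb R$ satisfy*
$$a_{n+1}\le(1-t_n)a_n+t_n\sigma_n+c_n.$$
*If $\sum t_n=\infty$, $\limsup\sigma_n\le0$ and $\sum c_n<\infty$, then $a_n\to0$.*

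**LEMMA 2.2.** ([6]) *Let $Z\subset E$ be nonempty and closed, $\varphi:Z\to[0,\infty)$ be continuous and $c>0$. Then there is $q\in Z$ such that $\varphi(q')>\varphi(q)-c\|q'-q\|$ for all $q'\in Z\setminus\{q\}$.*

The next lemma holds in every Banach space. It adapts the asymptotic regularity arguments of Ishikawa [9] and Reich and Shafrir [15], using an inequality of Kobayashi [12].

**LEMMA 2.3.** *Let $A$ be accretive, $(y_n,b_n)\in A$ with $\{y_n\}$ bounded, and $r_n\ge\rho>0$. If $d_n=y_n+r_nb_n-y_{n-1}\to0$, then $b_n\to0$.*

PROOF. The sequence $\{r_nb_n\}$ is bounded. By accretivity,
$$\|r_nb_n-d_n\|=\|y_{n-1}-y_n\|\le\|y_{n-1}-y_n+r_n(b_{n-1}-b_n)\|=\|r_nb_{n-1}-d_n\|,$$
so that $\|b_n\|\le\|b_{n-1}\|+2\|d_n\|/\rho$.

Suppose that $a=\limsup\|b_n\|>0$, and choose $n_k$ with $\|b_{n_k}\|\to a$. The last inequality gives $\|b_{n_k+i}\|\to a$ for each integer $i\le0$. Hence $\{r_{n_k+i}\}_k$ is bounded. After a diagonal extraction, we may assume that
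$$r_{n_k+i}\to\rho_i\ge\rho,\qquad\|y_{n_k+i}-y_{n_k+j}\|\to\ell(i,j)\qquad(i\le j\le0).$$
Then $\ell(i,i)=0$ and $\ell(i-1,i)=a\rho_i$. Accretivity with the parameter $r_mr_n/(r_m+r_n)$ yields
$$(r_m+r_n)\|y_m-y_n\|\le r_n\|y_{m-1}+d_m-y_n\|+r_m\|y_m-y_{n-1}-d_n\|,$$
and therefore

$$(\rho_i+\rho_j)\ell(i,j)\le\rho_j\ell(i-1,j)+\rho_i\ell(i,j-1),\qquad i<j\le0.\tag{2.3}$$

We claim that $\ell(i,j)=a(\rho_{i+1}+\dots+\rho_j)$. This holds for $j-i\le1$. If it holds for $(i,j)$ and $(i,j-1)$, then (2.3) gives $\ell(i-1,j)\ge a(\rho_i+\dots+\rho_j)$, and the triangle inequality gives the reverse. The claim follows by induction on $j-i$. Thus $\ell(i,0)\ge a\rho|i|$ for all $i\le 0$, contradicting the boundedness of $\{y_n\}$. □

We next introduce iterated limits. Fix a free ultrafilter $\mathcal U$ on $\mathbb N=\{1,2,\dots\}$. A *family* is a bounded function of finitely many of the variables $n_0,n_1,n_2,\ldots\in\mathbb N$. For a real family $f$ and an $E$-valued family $a$, put
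$$\operatorname{LIM}f=\lim_{n_k\to\mathcal U}\cdots\lim_{n_1\to\mathcal U}\lim_{n_0\to\mathcal U}f(n_0,\dots,n_k),\qquad[a]=\operatorname{LIM}\|a\|.$$
Thus variables with smaller indices go to infinity first.

The functional $\operatorname{LIM}$ is the limit along an ultrafilter on $\mathbb N^{k+1}$. In particular, it is linear, multiplicative and monotone, and $[\,\cdot\,]$ is a seminorm. Its value does not change if we insert unused variables or relabel the variables in an order preserving way.

If $a$ has relatively weakly compact range, the same iterated limit exists in the weak topology, and we denote it by $\overline a$. Since $\langle\overline a,f\rangle=\operatorname{LIM}\langle a,f\rangle$ for $f\in E^*$, any two such families satisfy

$$\|\overline a-\overline b\|\le[a-b].\tag{2.4}$$

**LEMMA 2.4.** (cf. [10]) *Let $a$ and $b$ be $E$-valued families depending on disjoint sets of variables, and let $b$ have relatively weakly compact range. Then $[a-\overline b]\le[a-b]$.*

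PROOF. Choose a family $f$ in the unit ball of $E^*$, depending only on the variables of $a$, such that $\langle a-\overline b,f\rangle=\|a-\overline b\|$. Compute $\operatorname{LIM}\langle b-\overline b,f\rangle$ one variable at a time. Each variable occurs in at most one entry of the pairing. The corresponding limit therefore passes inside, as a weak limit in the first entry or a weak\* limit in the second. At the end the first entry is $0$. Hence
$$[a-\overline b]=\operatorname{LIM}\langle a-b,f\rangle\le[a-b].\qquad\square$$

## 3. Strong convergence theorems

We begin with a theorem on nonexpansive mappings. It takes the place of the resolvent theorem of [14] and [19].

**THEOREM 3.1.** *Let $E$ be a real Banach space with a uniformly Gâteaux differentiable norm. Let $D\subset E$ be a closed set whose bounded subsets are relatively weakly compact. Given $u\in E$ and $\varepsilon\in(0,1]$, put*
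$$D_\varepsilon=\{(1-\lambda)y+\lambda u:\ y\in D,\ 0\le\lambda\le\varepsilon\}.$$
*Let $T:D_\varepsilon\to D$ be nonexpansive with $F(T)\ne\emptyset$. For $0<\lambda\le\varepsilon$, let $y_\lambda\in D$ be the fixed point of the contraction $T_\lambda y=T((1-\lambda)y+\lambda u)$ of $D$. Then:*

(a) *$y_\lambda$ converges strongly, as $\lambda\to0$, to a point $z\in F(T)$;*

(b) *$\limsup_n\langle u-z,J(v_n-z)\rangle\le0$ for every bounded sequence $\{v_n\}\subset D_\varepsilon$ with $v_n-Tv_n\to0$.*

PROOF. Put $z_\lambda=(1-\lambda)y_\lambda+\lambda u$, so that $z_\lambda-Tz_\lambda=\lambda(u-y_\lambda)$. Since $I-T$ is accretive,

$$\lambda\langle u-y_\lambda,J(v-z_\lambda)\rangle\le\langle v-Tv,J(v-z_\lambda)\rangle,\qquad v\in D_\varepsilon.\tag{3.1}$$

As $u-z_\lambda=(1-\lambda)(u-y_\lambda)$, it follows that $\langle u-z_\lambda,J(q-z_\lambda)\rangle\le0$ for $q\in F(T)$. Equivalently,

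$$\langle u-q,J(q-z_\lambda)\rangle\le-\|q-z_\lambda\|^2,\qquad q\in F(T).\tag{3.2}$$

Fix $p\in F(T)$. Let $B$ be the closed ball with center $p$ and radius $\|u-p\|$, and let $K=D\cap B$. Multiplying the norm by a constant, we may assume that $\operatorname{diam}B\le1$. The set $K$ is closed and relatively weakly compact, and it is invariant under $T$ and every $T_\lambda$. Hence $y_\lambda\in K$, $z_\lambda\in B$ and
$$\|y_\lambda-Ty_\lambda\|\le\|z_\lambda-y_\lambda\|\le\lambda.$$

For $w\in E$ and $s>0$, put
$$\omega(w,s)=\sup\{|\langle u-w,Jv-Jv'\rangle|:\ \|v\|\le1,\ \|v'\|\le1,\ \|v-v'\|\le s\}.$$
This function is nondecreasing in $s$ and $2$-Lipschitz in $w$. For each $w$, it tends to $0$ as $s\to0$.

Call a family $a$ *admissible* if it takes values in $K$ and $[a-Ta]=0$. A *move of size* $\delta\in(0,\varepsilon]$ replaces $a$ by
$$a^+=(T_{\delta/n})^na,$$
where $n$ is a new variable, whose index exceeds those of all variables already in use. The rest of the proof is divided into six steps.

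*Step 1. Let $a,b$ be admissible and let $g$ be a family in the unit ball of $E$, all in variables preceding $n$. Let $w\in E$ and $s>[a-b-g]+\delta$. Then $a^+$ is admissible, $[a^+-a]\le\delta$, and*

$$[a^+-b]^2\le[a-b]^2+2\delta\Big\{\operatorname{LIM}\langle u-w,Jg\rangle+\omega(w,s)+([a-w]+\delta)([a-b]+\delta)\Big\}.\tag{3.3}$$

Freeze $n$ and put
$$\lambda=\delta/n,\qquad a_i=T_\lambda^ia,\qquad v_i=a_i+\lambda(u-a_i)-b.$$
These are families in the earlier variables, and $\|v_i\|\le1$. Since $T_\lambda$ is nonexpansive and $[a-Ta]=0$, we have $[a_{i+1}-a_i]\le[a_1-a]\le\lambda$. Consequently,
$$[a_i-a]\le i\lambda,\qquad[a_n-Ta_n]\le2\lambda,\qquad[v_i-(a-b)]\le\delta\quad(0\le i<n).$$
Since $[b-Tb]=0$, we have $[a_{i+1}-b]\le[v_i]$. So (2.1) gives
$$[a_{i+1}-b]^2\le[a_i-b]^2+2\lambda\operatorname{LIM}\langle u-a_i,Jv_i\rangle.$$
Write $u-a_i=(u-w)+(w-a_i)$. For $i<n$ we have $[v_i-g]<s$, and so the last limit is at most the expression in braces in (3.3). Summing over $0\le i<n$ and then letting $n\to\mathcal U$, we obtain all three assertions.

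In Steps 2–4, we fix $q\in F(T)\cap B$ and $\tau\in(0,\varepsilon]$. Let $P$ be a partition $0=s_0<\dots<s_k=\tau$, with $\delta_i=s_i-s_{i-1}$. Start from the constant family $q$ and perform moves of sizes $\delta_1,\dots,\delta_k$. Denote the resulting family by $a_P$, and let $w_i$ be the iterated weak limit of the family obtained after $i$ moves. The point $w_i$ depends only on $\delta_1,\dots,\delta_i$, and $\|w_i-w_{i-1}\|\le\delta_i$ by (2.4).

For $0<\eta\le1$, call $P$ *$\eta$-fine* if
$$\delta_i\le\eta\quad\text{and}\quad\omega(w_{i-1},3\delta_i)\le\eta,\qquad1\le i\le k.$$

*Step 2. Every partition $P_0$ of $[0,\tau]$ has an $\eta$-fine refinement.*

Suppose that $s_0,\dots,s_{i-1}$ have been chosen and $s_{i-1}<\tau$. Then $w_{i-1}$ is determined. Let $h_i$ be the largest of the numbers $2^{-m}\eta$, $m\ge0$, for which $\omega(w_{i-1},3h_i)\le\eta$. Let $s_i$ be the smaller of $s_{i-1}+h_i$ and the first point of $P_0$ after $s_{i-1}$.

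If this process never reached $\tau$, then $\sum\delta_i\le\tau$ would imply that $\{w_i\}$ converges in norm. The properties of $\omega$ would then give $\inf h_i>0$. But $\delta_i=h_i$ for all but finitely many $i$, a contradiction.

*Step 3. If $P$ is $\eta$-fine and $P'$ is a refinement of $P$ (possibly $P$ itself), then*

$$[a_{P'}-\overline{a_P}]\le41\sqrt\eta.\tag{3.4}$$

We run two chains, starting from $a=b=q$. In round $i$, we first apply to $a$ the moves of $P'$ that make up the $i$-th interval of $P$. We then apply to $b$ one move of size $\delta_i$. Every move uses a new variable, so $a$ and $b$ always depend on disjoint sets of variables. After the last round they are relabelled copies of $a_{P'}$ and $a_P$.

Let $a,b$ be the families at the beginning of round $i$, and $a',b'$ those at its end. Put
$$\delta=\delta_i,\qquad w=\overline b=w_{i-1},\qquad\Delta=[a-b],\qquad\sigma=\operatorname{LIM}\langle u-w,J(a-b)\rangle.$$
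Lemma 2.4 gives $[a-w]\le\Delta$, and hence $[b-w]\le2\Delta$.

Consider a move of size $h$ in the first part of the round. It is applied to a family $\tilde a$ with $[\tilde a-a]\le\delta-h$. Apply (3.3) to the pair $\tilde a,b$, with $g=a-b$ and $s=3\delta$. Summing over these moves, we get
$$[a'-b]^2\le\Delta^2+2\delta\{\sigma+\eta+(\Delta+\delta)^2\}.$$
Next apply (3.3) to the pair $b,a'$, with $g=b-a$ and $s=3\delta$. Since $[a'-a]\le\delta$ and $J$ is odd,
$$[b'-a']^2\le[a'-b]^2+2\delta\{-\sigma+\eta+(2\Delta+\delta)(\Delta+2\delta)\}.$$
When these inequalities are combined, the terms in $\sigma$ cancel. As $\Delta\le1$ and $\delta\le\eta\le1$, we obtain $[a'-b']^2\le\Delta^2+2\delta(3\Delta^2+12\eta)$, that is,
$$[a'-b']^2+4\eta\le(1+6\delta)(\Delta^2+4\eta).$$
Initially $\Delta=0$. The final families therefore satisfy $[a-b]^2\le4\eta\exp(6\tau)\le41^2\eta$. One more application of Lemma 2.4 proves (3.4).

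*Step 4. There are $q'\in F(T)\cap B$ and partitions $P_j$ of $[0,\tau]$ such that $[a_{P_j}-q']\to0$.*

By Step 2, choose $4^{-j}$-fine partitions $P_j$, each refining the preceding one. By (3.4) and (2.4), the points $\overline{a_{P_j}}$ form a Cauchy sequence. Let $q'$ be its limit. Taking $P'=P=P_j$ in (3.4), we see that $[a_{P_j}-q']\to0$. Since $K$ is closed, $q'\in K$. Since $a_{P_j}$ is admissible,
$$\|q'-Tq'\|\le2[a_{P_j}-q']\to0.$$

*Step 5. If $\lambda_n\to0$, then $\{y_{\lambda_n}\}$ has a strongly convergent subsequence.*

Suppose not. Passing to a subsequence, we find $c>0$ such that $\|y_{\lambda_n}-y_{\lambda_m}\|\ge2\sqrt c$ for $n\ne m$. Regard $y=y_{\lambda_{n_0}}$ and $\hat y=z_{\lambda_{n_0}}$ as families in the variable $n_0$. Then $y$ is admissible and $[y-\hat y]=0$. The continuous function $\varphi(v)=[v-y]^2$ satisfies $\varphi\ge c$ on $E$.

Let $q$ be given by Lemma 2.2 for $Z=F(T)\cap B$. Choose $\tau\in(0,\varepsilon]$ with $\omega(q,2\tau)+2\tau\le c/2$. By (3.2),
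$$\operatorname{LIM}\langle u-q,J(q-\hat y)\rangle\le-c.$$
For any partition $P$ of $[0,\tau]$, build $a_P$ from $q$ using the variables $n_1,n_2,\dots$. A move of size $h$ in this chain is applied to a family $a$ with $[a-q]\le\tau-h$. Inequality (3.3), with $b=y$, $w=q$, $g=q-\hat y$ and $s=2\tau$, gives
$$[a^+-y]^2\le[a-y]^2+2h\{-c+\omega(q,2\tau)+2\tau\}\le[a-y]^2-ch.$$
Hence $[a_P-y]^2\le\varphi(q)-c\tau$ and $[a_P-q]\le\tau$. The point $q'\in Z$ of Step 4 thus satisfies
$$\varphi(q')\le\varphi(q)-c\tau,\qquad\|q'-q\|\le\tau.$$
In particular $q'\ne q$, and this contradicts the choice of $q$.

*Step 6. Assertions* (a) *and* (b) *hold.*

Let $z$ and $z'$ be strong cluster points of $y_\lambda$ as $\lambda\to0$. Both are fixed points of $T$. Passing to the limit in (3.2), we get
$$\langle u-z',J(z'-z)\rangle\le-\|z-z'\|^2,\qquad\langle u-z,J(z-z')\rangle\le-\|z-z'\|^2.$$
The left sides add up to $-\|z-z'\|^2$, so $z=z'$. Together with Step 5, this proves (a).

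For $\{v_n\}$ as in (b), inequality (3.1) gives $\limsup_n\langle u-y_\lambda,J(v_n-z_\lambda)\rangle\le0$ for each $\lambda$. As $\lambda\to0$, this pairing tends to $\langle u-z,J(v_n-z)\rangle$ uniformly in $n$, because the norm is uniformly Gâteaux differentiable. This proves (b). □

We can now prove the main result.

**THEOREM 3.2.** *Let $E$ be a real Banach space with a uniformly Gâteaux differentiable norm, and let $A\subset E\times E$ be an accretive operator with $A^{-1}0\ne\emptyset$. Assume that bounded subsets of $D(A)$ are relatively weakly compact and that $u\in E$ satisfies* (R). *Then $J_tu$ is defined for all large $t$ and converges strongly, as $t\to\infty$, to a zero $z$ of $A$.*

*Moreover, let $\{x_n\}$ be any sequence such that $x_n\in R(I+r_nA)$ and*
$$x_{n+1}=\alpha_nu+\beta_nJ_{r_n}x_n+\gamma_ne_n,\qquad n\ge0,$$
*where conditions* (i)–(iv) *hold. Then $\{x_n\}$ converges strongly to $z$.*

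PROOF. Let $r$ and $\varepsilon$ be as in (R). Theorem 3.1 applies with $D=\overline{D(A)}$ and $T=J_r|_{D_\varepsilon}$, and $F(T)=A^{-1}0$. The equation defining $y_\lambda$ says that $\lambda(u-y_\lambda)\in rAy_\lambda$, that is, $y_\lambda=J_{r/\lambda}u$. This proves the first assertion.

Put $y_n=J_{r_n}x_n$ and $b_n=(x_n-y_n)/r_n\in Ay_n$. Since $\|y_n-z\|\le\|x_n-z\|$, induction shows that
$$\|x_n-z\|\le M:=\max\Big\{\|x_0-z\|,\ \|u-z\|,\ \sup_k\|e_k-z\|\Big\}.$$
Consequently,
$$x_{n+1}-y_n=\alpha_n(u-y_n)+\gamma_n(e_n-y_n)\to0.$$
Lemma 2.3 now gives $b_n\to0$, and (2.2) gives $y_n-Ty_n\to0$. By Theorem 3.1(b) and the uniform continuity of $\langle u-z,J(\cdot)\rangle$ on bounded sets,
$$\limsup_{n\to\infty}\langle u-z,J(x_{n+1}-z)\rangle\le0.$$
Finally, (2.1) and $\beta_n^2\le1-\alpha_n$ yield

$$\|x_{n+1}-z\|^2\le(1-\alpha_n)\|x_n-z\|^2+2\alpha_n\langle u-z,J(x_{n+1}-z)\rangle+2M^2\gamma_n.\tag{3.5}$$

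By Lemma 2.1, $x_n\to z$. □

In the next two corollaries, the iterates are automatically defined.

**COROLLARY 3.3.** *Let $E$ be reflexive with a uniformly Gâteaux differentiable norm. Let $A$ be an accretive operator with a zero which satisfies* (1.2) *for a set $C$ that is star-shaped about $u$. Let $x_0\in C$ and assume* (i)–(iv). *Suppose that either $\gamma_n=0$ for all $n$, or $C$ is convex and $\{e_n\}\subset C$. Then* (1.1) *is well defined and converges strongly to a zero of $A$.*

PROOF. Condition (R) holds with $\varepsilon=1$, and $x_n\in C$ by induction. Theorem 3.2 applies. □

Theorem 3.1 of [4] is the case in which $C$ is a closed convex nonexpansive retract, the errors are retracted onto $C$, and $r_n\to\infty$.

For convex sets, the following result is due, under additional hypotheses on $E$, to [3], [14] and [19] for the implicit method, and to Wittmann [20] and Shioji and Takahashi [18] for the explicit one.

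**COROLLARY 3.4.** *Let $E$ be reflexive with a uniformly Gâteaux differentiable norm. Let $C\subset E$ be closed and star-shaped about $u$, and let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$. Then the solutions $z_\lambda\in C$ of $z_\lambda=\lambda u+(1-\lambda)Tz_\lambda$ converge strongly, as $\lambda\to0$, to some $z\in F(T)$.*

*If $\{\alpha_n\}\subset[0,1]$ satisfies $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$, then the sequence*
$$x_0\in C,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n,\quad n\ge0,$$
*also converges strongly to $z$.*

PROOF. The first assertion follows from Theorem 3.1(a) with $D=C$ and $\varepsilon=1$. The sequence $\{x_n\}$ is bounded as before, and for some constant $M'$,
$$\|x_{n+1}-x_n\|\le(1-\alpha_n)\|x_n-x_{n-1}\|+M'|\alpha_n-\alpha_{n-1}|.$$
Lemma 2.1 gives $x_{n+1}-x_n\to0$, and hence $x_n-Tx_n\to0$. Inequality (3.5) holds with $\gamma_n=0$, so Theorem 3.1(b) and Lemma 2.1 give $x_n\to z$. □

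## 4. Examples

In a Hilbert space, every accretive operator has an $m$-accretive extension. Our first example shows that Theorem 3.2 cannot be obtained by such an extension in general.

**EXAMPLE 4.1.** *An accretive operator with a zero may satisfy* (R) *although no accretive extension of it satisfies* (1.2) *with a convex set $C$.*

In $\mathbb R^4$ with the $\ell_3$-norm, put
$$q_1=(1,1,1,1),\qquad q_2=-(0,1,2,3),\qquad u=(1,-3,3,-1),\qquad S=[0,q_1]\cup[0,q_2].$$
Here $Jx$ is a positive multiple of $(x_k|x_k|)_k$. Up to sign, a difference of two points of $S$ has the form $(s+tk)_{k=0}^3$ with $s,t\ge0$. The third difference of a quadratic polynomial vanishes, so $\langle u,J(y-y')\rangle=0$ for $y,y'\in S$. Therefore $A=S\times\mathbb Ru$ is accretive. It satisfies (R), since $R(I+rA)=S+\mathbb Ru$.

The space is strictly convex, so an accretive extension satisfying (1.2) with convex $C$ has a convex set of zeroes. Thus $m=(q_1+q_2)/2$ would be one of its zeroes. Comparison with $(0,u)\in A$ would give $\langle u,Jm\rangle\le0$. But $2m=(1,0,-1,-2)$, so $\langle u,Jm\rangle$ is a positive multiple of $1-3+4=2$.

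The remaining examples concern the hypotheses of Theorem 3.2. In all of them $\gamma_n=0$.

**EXAMPLE 4.2.** *Without* (R), *a well defined sequence* (1.1) *may have no convergent subsequence, even if $E$ is uniformly smooth, $A$ has a zero,* (i)–(iv) *hold and $r_n\to\infty$.*

Let $H$ be a Hilbert space with inner product $(\cdot,\cdot)$, norm $|\cdot|$ and orthonormal basis $\xi_0,\xi_1,\dots$. Let $\Gamma:[1,\infty)\to H$ be the piecewise linear curve with $\Gamma(k)=\xi_k$. Let $V$ be the set of normalized vectors $\Gamma(s)-\Gamma(s')$ with $s<s'$.

For $v\in V$, the positive and negative parts $v^\pm$ have equal coordinate sums and at most two nonzero coordinates each. Hence $|v^\pm|^2\le2/3$. Also, the support of $v^+$ precedes that of $v^-$. So for $v,w\in V$, at least one of $(v^+,w^-)$ and $(v^-,w^+)$ vanishes, and $(v,w)\ge-2/3$.

Let $E$ be $H$ with the equivalent norm whose dual norm is
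$$\|f\|_*^2=\sup_{v\in V}(v-\xi_0,f)^2+\tfrac1{16}|f|^2.$$
This dual norm is uniformly convex, so $E$ is uniformly smooth. We have $\|x\|\le4|x|$ for all $x$, and $\|v-\xi_0\|\le1$ for $v\in V$. For $f=v+\xi_0/6$,
$$\|f\|_*^2\le\tfrac{25}{36}+\tfrac{37}{576}<\big(\tfrac78\big)^2,$$
and so $\|v\|\ge8/7$. Writing $j(x)=Jx/\|x\|$, we conclude that

$$\langle\xi_0,j(v)\rangle\ge\|v\|-\|v-\xi_0\|\ge\tfrac17,\qquad v\in V.\tag{4.1}$$

Put $u=140\xi_0$, so that $\|u\|\ge20$. For $n\ge 0$, put $\alpha_n=1/(n+2)$ and
$$y_n=\Gamma\Big(1+\sum_{i<n}\alpha_i\Big),\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)y_n.$$
For $n\ge1$ we have $x_n-y_n=\alpha_{n-1}(u+k_n)$, where $\|k_n\|\le4(1+\sqrt2)<10$. By (4.1) and $\|y_n\|\le4$,
$$\langle x_n-y_n,j(y_n-y_m)\rangle\ge10\alpha_{n-1}\quad(m>n),\qquad\langle x_n-y_n,j(y_n+u)\rangle\ge\alpha_{n-1}(\|u\|-18)>0.$$
Choose $r_n\to\infty$ so rapidly that $b_n=(x_n-y_n)/r_n$ satisfies $\|b_m\|\le10\alpha_{n-1}/r_n$ whenever $m>n$. Then
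$$A=\{(y_n,b_n):n\ge1\}\cup\{(-u,0)\}$$
is accretive and $J_{r_n}x_n=y_n$. Thus $\{x_n\}_{n\ge1}$ is a run of (1.1). It has no convergent subsequence, because $x_{n+1}-y_n\to0$, $y_n\to0$ weakly and $|y_n|^2\ge1/2$.

For the last two examples we use a standard consequence of Šmulyan's criterion (see [5, Section II.6]). Let $N$ be an equivalent weak\* lower semicontinuous norm on $E^*$. Let $\{v_k\}\subset E$ be bounded with dense linear span, and let $c_k>0$ be summable. Then

$$\|f\|_*^2=N(f)^2+\sum_kc_k\langle v_k,f\rangle^2\tag{4.2}$$

defines the dual of an equivalent uniformly Gâteaux differentiable norm on $E$. We also note that, if $A$ is continuous on a closed domain, then by Lemma 2.3 the limit of a convergent sequence (1.1) is a zero of $A$.

**EXAMPLE 4.3.** *The weak compactness hypothesis cannot be omitted, even for bounded linear $m$-accretive operators.*

We use an operator of the kind employed in [7]. On $c_0$, indexed by $i\ge0$, let $(Ax)(0)=0$ and $(Ax)(i)=(x(i)-x(0))/i$ for $i\ge1$. With $\theta_i=t/(t+i)$, we have
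$$(J_tx)(i)=\theta_ix(0)+(1-\theta_i)x(i).$$
Renorm $c_0$ by (4.2), using the unit vectors, $c_i=2^{-i-1}$ and $N(f)=|f_0|+2\sum_{i\ge1}|f_i|$.

Put $m=\sum_{i\ge1}\theta_i|f_i|$. In passing from $f$ to $J_t^*f$, the norm $N$ decreases by at least $m$, so $N^2$ decreases by at least $mN(f)$. The term $f_0^2/2$ increases by at most $mN(f)$, and the other terms do not increase. Hence $\|J_t\|\le1$ for all $t>0$, and $A$ is $m$-accretive.

The only zero of $A$ is $0$. If $u=x_0=(1,0,0,\dots)$, then $x_n(0)=1$ for all $n$. So (1.1) does not converge.

**EXAMPLE 4.4.** *There is a space with a uniformly Gâteaux differentiable norm in which a nonexpansive self-mapping $T$ of a weakly compact convex set has no fixed point. Thus the existence of a zero in Theorem 3.2 cannot be replaced by the boundedness of $\{x_n\}$.*

The mapping is in the spirit of Alspach's example [1]. On $L^1([0,1]^{\mathbb N})$, let $M_k$ denote integration over the first $k$ coordinates. Then $M_kh\to\int h$ in $L^1$. Let $E=\{h:\int h=0\}$. The subspaces $V_k=\ker M_k$, $k\ge1$, increase and have dense union in $E$. Choose $v_k\in V_k$ with $\|v_k\|_1\le1$ and with dense linear span.

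Let $N_\infty(f)$ and $N_k(f)$ be the norms of $f\in E^*$ on $E$ and on $V_k$, with respect to $\|\cdot\|_1$. Renorm $E$ by (4.2), with
$$N=N_\infty+\sum_k2^{-k}N_k,\qquad c_k=2^{-k-2}.$$

We claim that, if $\pi\ge0$ and $M_n\pi=1$, then $Lh=\pi M_nh$ has norm at most $1$ for the new norm. The operator $L$ is an $L^1$-contraction, leaves $E$ and every $V_k$ invariant, and vanishes on $V_n$. Hence $N(L^*f)\le N(f)-2^{-n}N_n(f)$, and
$$N(f)^2-N(L^*f)^2\ge2^{-n}N_n(f)N_\infty(f).$$
For $k\le n$ we have $Lv_k=0$. For $k>n$ we have $v_k-Lv_k\in V_n$, and so
$$\langle Lv_k,f\rangle^2-\langle v_k,f\rangle^2\le4N_n(f)N_\infty(f).$$
Since $4\sum_{k>n}c_k=2^{-n}$, the claim follows.

Let $K=\{x:0\le x\le1,\ \int x=1/2\}$. For $x\in K$, let $R_nx\in K$ be the indicator function of $\{t\in[0,1]^{\mathbb N}:t_n\le(M_nx)(t)\}$. The mapping $R_n$ is pointwise monotone in $M_nx$, and $M_nR_nx=M_nx$. Therefore $R_nx-R_nx'=\pi M_n(x-x')$ for some $\pi$ as in the claim. It follows that $T=\sum_{n\ge1}2^{-n}R_n$ maps $K$ into $K$ and is nonexpansive for the new norm.

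Suppose that $Tx=x$. Applying $M_k$ gives $2^{-k}M_kx=\sum_{n>k}2^{-n}R_nx$. Hence
$$R_{k+1}x=2M_kx-M_{k+1}x\to\tfrac12\quad\text{in }L^1,$$
which is impossible for indicator functions.

Translating by $-1/2$, we regard $T$ as a self-mapping of the weakly compact convex set $C=K-1/2\subset E$. The operator $A=I-T$ satisfies (1.2) by the contraction principle, and it has no zero. For $u,x_0\in C$, the sequence (1.1) is therefore bounded and divergent.

## References

[1] D. E. Alspach, *A fixed point free nonexpansive map*, Proc. Amer. Math. Soc. **82** (1981), 423–424.

[2] K. Aoyama and M. Toyoda, *Approximation of zeros of accretive operators in a Banach space*, Israel J. Math. **220** (2017), 803–816.

[3] F. E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal. **24** (1967), 82–90.

[4] Y. J. Cho, H. Zhou and J. K. Kim, *Iterative approximations of zeroes for accretive operators in Banach spaces*, Commun. Korean Math. Soc. **21** (2006), 237–251.

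[5] R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[6] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

[7] V. P. Fonf, M. Lin and P. Wojtaszczyk, *Ergodic characterizations of reflexivity of Banach spaces*, J. Funct. Anal. **187** (2001), 146–162.

[8] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

[9] S. Ishikawa, *Fixed points and iteration of a nonexpansive mapping in a Banach space*, Proc. Amer. Math. Soc. **59** (1976), 65–71.

[10] N. J. Kalton, *Coarse and uniform embeddings into reflexive spaces*, Q. J. Math. **58** (2007), 393–414.

[11] S. Kamimura and W. Takahashi, *Approximating solutions of maximal monotone operators in Hilbert spaces*, J. Approx. Theory **106** (2000), 226–240.

[12] Y. Kobayashi, *Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups*, J. Math. Soc. Japan **27** (1975), 640–665.

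[13] OpenAI, *Fixed points of nonexpansive maps in reflexive Banach spaces*, preprint, September 24, 2026, github.com/openai/math.

[14] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl. **75** (1980), 287–292.

[15] S. Reich and I. Shafrir, *The asymptotic behavior of firmly nonexpansive mappings*, Proc. Amer. Math. Soc. **101** (1987), 246–250.

[16] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. **14** (1976), 877–898.

[17] J. Schu, *Iterative approximation of fixed points of nonexpansive mappings with starshaped domain*, Comment. Math. Univ. Carolin. **31** (1990), 277–282.

[18] N. Shioji and W. Takahashi, *Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces*, Proc. Amer. Math. Soc. **125** (1997), 3641–3645.

[19] W. Takahashi and Y. Ueda, *On Reich's strong convergence theorems for resolvents of accretive operators*, J. Math. Anal. Appl. **104** (1984), 546–553.

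[20] R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math. (Basel) **58** (1992), 486–491.

[21] H. K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. (2) **66** (2002), 240–256.
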